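# Any Interpolator Is Easy, the Smallest One Is Hard: Minimum-Norm Learning under Quadratic Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many samples are needed to learn the minimum-norm minimizer of a smooth convex loss that can be driven to zero and that grows quadratically away from its minimizers. With condition number $\kappa$, SGD approaches the set of minimizers at the rate $e^{-n/\kappa}$, and Woodworth and Srebro (2021) showed how to accelerate this with minibatches. We prove that the dimension-free minimax squared error for the minimum-norm minimizer is instead of order $\kappa/n$. The lower bound applies to every learning rule, and even to estimating the squared norm of the solution. A minibatch method attains this rate with a linear parallelization speedup. In dimension $d$, by contrast, the empirical minimum-norm interpolator is *exactly* correct with probability at least $1-2d(1-1/\kappa)^n$, so the hardness appears only in exponentially high dimension.

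## 1 Introduction

An overparametrized model typically has many parameter settings with zero loss. Its training objective is therefore not strongly convex, and fast rates must come from a weaker property. Woodworth and Srebro (2021) use quadratic growth, which asks that the loss dominate the squared distance to the *set* of minimizers. They show that accelerated minibatch SGD then enjoys the rates associated with strong convexity, including linear convergence when the minimum loss is zero.

The theory of interpolation learning, however, is mostly about one particular minimizer, the one of smallest norm. Under strong convexity there is no other minimizer, and for least squares SGD started at the origin selects it automatically. It is natural to ask whether quadratic growth replaces strong convexity for this purpose too: *can the minimum-norm interpolator be learned at a linear rate?*

There are good reasons to expect so. The gradient noise vanishes at the solution. Every point that is not a minimizer is rejected by a single sample with probability at least $1/\kappa$. And, as we will prove, the answer is yes in each fixed dimension. Nevertheless, the dimension-free answer is no, even with unlimited computation.

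#### Our contributions

In Section 3, we give an accelerated minibatch method whose squared distance to the minimum-norm solution is $O(\kappa B^2/T^2+\kappa B^2/(bT))$ after $T$ minibatches of size $b$, where $B$ bounds the norm of that solution. We also analyze the empirical minimum-norm interpolator.

In Section 4, we prove our main result: every learning rule that uses $n\ge\kappa$ samples has worst-case squared error $\Omega(\kappa B^2/n)$. A consequence is that minimum-norm interpolation can have polynomially large expected loss on problems where one pass of SGD has exponentially small loss. Section 5 describes the resulting minibatch speedup.

Finally, in Section 6, we show that about $\kappa\log d$ samples determine the minimum-norm solution exactly, for arbitrary smooth convex losses, and that no learning rule achieves exact recovery sooner.

## 2 Setting and Background

Let $L(w)=\mathbb E_{z\sim\mathcal D}\,\ell(w;z)$ for $w\in\mathbb R^d$. We work under the following conditions.

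**Assumption 1.** For every $z$, the loss $\ell(\cdot;z)$ is non-negative, convex, and $H$-smooth.

**Assumption 2.** The set $W^*=\{w:L(w)=0\}$ is non-empty, its minimum-norm element $w^\circ$ satisfies $\|w^\circ\|\le B$, and for some $0<\lambda\le H$,
$$L(w)\ge\frac\lambda2\operatorname{dist}(w,W^*)^2\qquad\text{for all }w .$$

These are Assumptions 1 and 3 of Woodworth and Srebro (2021) with $L^*=0$, and with a norm bound in place of a bound on $L(0)$. We write $\kappa=H/\lambda$, and $c$ denotes a positive universal constant that may change from line to line.

A *learning rule* is any map, possibly randomized, from $n$ i.i.d. samples to an estimate. It may depend on $\ell,H,\lambda$, and $B$. A *minibatch method* is the special case that sees only $T$ gradients, each averaged over $b$ fresh samples, so that $n=bT$.

Let $W_z=\{w:\ell(w;z)=0\}$. This closed convex set contains $W^*$ almost surely. Smoothness gives $\ell(w;z)\le\frac H2\operatorname{dist}(w,W_z)^2$, and therefore
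$$\mathbb E\operatorname{dist}(w,W_z)^2\ \ge\ \frac2H L(w)\ \ge\ \frac1\kappa\operatorname{dist}(w,W^*)^2. \tag{1}$$
The *empirical minimum-norm interpolator* $\hat w_n$ is the minimum-norm element of $W_{z_1}\cap\dots\cap W_{z_n}$, with $\hat w_0=0$.

Finding *some* minimizer is easy. A gradient step of size $1/H$ on $\ell(\cdot;z)$ decreases the squared distance to every point of $W_z$ by at least $2\ell(w;z)/H$. After $n$ steps from the origin, SGD therefore satisfies
$$\mathbb E L(w_n)\le\frac H2\,\mathbb E\operatorname{dist}(w_n,W^*)^2\le\frac{HB^2}{2}\Big(1-\frac1\kappa\Big)^n. \tag{2}$$

### Related Work

Selecting $w^\circ$ is an instance of simple bilevel optimization. With exact gradients, quadratic growth, and a strongly convex selection criterion, the penalty method of Chen et al. (2024) needs $O(\epsilon^{-1/2}\log(1/\epsilon))$ iterations. Zhang et al. (2024) show that, without a growth condition, zero-respecting first-order methods cannot approximate the optimal value at all. That obstruction is computational, whereas ours is statistical. Kassing et al. (2025) analyze SGD with decaying regularization. Under a Polyak–Łojasiewicz condition, and allowing additive noise as well, they obtain squared distance $O(n^{-1/8})$ to $w^\circ$.

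Inequality (1) is the linear regularity condition used for random projection methods (Nedić, 2011; Necoara et al., 2019). In that literature, $O(1/n)$ rates for strongly convex objectives over random constraints are known (Patrascu and Necoara, 2018). Thus the exponent in our upper bounds is expected. What is new is that no learning rule can improve it, although feasibility alone is achieved at a linear rate.

High-dimensional examples in which empirical risk minimization fails go back to Shalev-Shwartz et al. (2010) and Feldman (2016), but other rules succeed on those examples. Our construction uses the replicated secret sharing scheme of Ito et al. (1987) and the standard bound on the total influence of a narrow CNF formula (Boppana, 1997).

For quadratic losses, exact recovery from $O(\kappa\log d)$ samples follows from the matrix Chernoff bound (Tropp, 2012). For general convex constraints, the scenario approach (Calafiore and Campi, 2006) gives approximate feasibility from a number of samples linear in $d$. Part of our recovery proof uses the statistical dimension of a cone (Amelunxen et al., 2014) as a potential.

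## 3 Two Ways to Learn the Minimum-Norm Solution

Algorithm 1 runs accelerated minibatch SGD on $L(w)+\frac\mu2\|w\|^2$ and halves $\mu$ at each restart.

> **Algorithm 1: Accelerated Minibatch SGD with Vanishing Regularization**
>
> Set $w_0=0$. For $k=1,2,\dots$:
>
> 1. Let $\mu=2^{-k}\lambda/8$, $\;Q=128H/\mu$, $\;N=\lceil\max\{\sqrt Q,Q/b\}\rceil$, $\;\gamma=16/(\mu N^2)$, and $x_0=v_0=w_{k-1}$.
> 2. For $t=1,\dots,N$, draw fresh samples $z^1,\dots,z^b$ and set
> $$y_t=\frac{(t-1)x_{t-1}+4v_{t-1}}{t+3},\qquad g_t=\mu y_t+\frac1b\sum_{i=1}^b\nabla\ell(y_t;z^i),$$
> $$v_t=v_{t-1}-\gamma t\,g_t,\qquad x_t=y_t-\frac{4\gamma t}{t+1}\,g_t .$$
> 3. Set $w_k=x_N$.
>
> After $T$ minibatches, return the last completed $w_k$.

**Theorem 1.** *Under Assumptions 1 and 2, the output of Algorithm 1 satisfies*
$$\mathbb E\|\hat w-w^\circ\|^2\le c\cdot\Big(\frac{\kappa B^2}{T^2}+\frac{\kappa B^2}{bT}\Big).$$

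The proof is in Appendix A. As in Vaswani et al. (2019) and Woodworth and Srebro (2021), it relies on the gradient variance shrinking near the solution. Quadratic growth enters only to control the effect of the regularizer.

Exact interpolation has the same sample complexity, and it also estimates the norm of the solution.

**Theorem 2.** *Under Assumptions 1 and 2, $\|\hat w_n\|\le\|w^\circ\|$ almost surely, and for $n\ge1$,*
$$\mathbb E\|\hat w_n-w^\circ\|^2\le\mathbb E\big[\|w^\circ\|^2-\|\hat w_n\|^2\big]\le\frac{4\kappa B^2}{n+4\kappa},\qquad\quad \frac1n\sum_{k=n}^{2n-1}\mathbb EL(\hat w_k)\le\frac{2\kappa HB^2}{n^2}.$$

Appendix B gives the short argument.

## 4 The Optimality of These Rates

Our main result is that no use of the samples does better.

**Theorem 3.** *Let $\kappa=H/\lambda\ge41^2$, $B>0$, and $n\ge1$. There are a dimension $d$ and a loss $\ell$ satisfying Assumption 1 with the following property. For every learning rule that uses $n$ samples, there is a distribution satisfying Assumption 2 on which*
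$$\mathbb E\|\hat w-w^\circ\|^2\ge c\cdot B^2\min\Big\{1,\frac\kappa n\Big\}.$$
*Likewise, for every real-valued estimator $\hat R$, there is such a distribution on which*
$$\mathbb E\big|\hat R-\|w^\circ\|^2\big|\ge c\cdot B^2\min\Big\{1,\frac\kappa n\Big\}.$$

Both bounds match Theorem 2 up to a universal constant. We have not optimized the threshold on $\kappa$.

Comparing two fixed distributions cannot prove Theorem 3. Since $\operatorname{dist}(w,W_z)\le\operatorname{dist}(w,W^*)$, inequality (1) shows that any $w\notin W^*$ lies outside $W_z$ with probability at least $1/\kappa$. Two instances with different solution sets can thus be told apart with error probability at most $e^{-n/\kappa}$.

Instead, the proof in Appendix C uses a large family of instances. Each sample is a share of a secret, and about $n/\kappa$ shares reveal nothing about one particular bit of it. This bit decides whether $W^*$ contains a point of slightly smaller norm. The loss of a share is the squared distance to the convex hull of all solution sets consistent with it.

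The difficulty is to retain quadratic growth after taking these hulls. We arrange that a point can benefit from an incorrect secret consistent with share $i$ only by moving in a direction associated with $i$. These directions are orthonormal, so a fixed point cannot move far along most of them. Further coordinates, and a small $\ell_1$ penalty, make the growth condition hold exactly, however close the point is to $W^*$.

The same instance separates minimum-norm interpolation from SGD in terms of the loss itself.

**Corollary 1.** *For $\kappa\ge41^2$ and $n\ge\kappa$, there is an instance satisfying Assumptions 1 and 2 on which*
$$\mathbb EL(\hat w_n)\ge c\cdot\frac{\kappa HB^2}{n^2}.$$

This has the same order as the averaged upper bound in Theorem 2. On the same instance and the same samples, one pass of SGD achieves the exponentially small loss (2).

## 5 The Minibatch Parallelization Speedup

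Up to constants, Algorithm 1 reaches squared distance $\epsilon\le B^2$ after
$$T(\epsilon)=\sqrt{\frac{\kappa B^2}{\epsilon}}+\frac1b\cdot\frac{\kappa B^2}{\epsilon}$$
iterations. The speedup is linear in $b$ until $b\approx\sqrt{\kappa B^2/\epsilon}$. Whenever $b\le T$ and $bT\ge\kappa\ge41^2$, Theorem 3 shows that the algorithm is optimal among all learning rules that use $bT$ samples. The best possible accuracy from $n$ samples is therefore reached in $O(\sqrt n)$ sequential steps.

For comparison, the speedup that Woodworth and Srebro (2021) obtain for minimizing $L$ in this setting ends at $b\approx\sqrt\kappa$, regardless of the accuracy. Selecting the minimum-norm solution takes many more samples, but they can be processed in larger minibatches.

## 6 Exact Recovery in Finite Dimension

When the dimension is fixed, the polynomial rate eventually gives way to zero error.

**Theorem 4.** *Under Assumptions 1 and 2,*
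$$\mathbb P(\hat w_n\ne w^\circ)\le2d\,(1-1/\kappa)^n.$$
*Conversely, for every $d$, every $\kappa\ge1$, and every learning rule, some instance satisfying the assumptions has*
$$\mathbb P(\hat w\ne w^\circ)\ge1-\big(1-(1-1/\kappa)^n\big)^d.$$

We prove this in Appendix D. When $d(1-1/\kappa)^n$ is small, the two bounds differ by a factor of about two. In particular, $\kappa\log(2d/\alpha)$ samples recover $w^\circ$ with probability $1-\alpha$, even when the sets $W_z$ are curved and $\mathcal D$ is continuous.

Since $\|\hat w_n-w^\circ\|\le B$, we also have $\mathbb E\|\hat w_n-w^\circ\|^2\le2dB^2e^{-n/\kappa}$. For large $n/\kappa$, any construction proving Theorem 3 must therefore have dimension $e^{\Omega(n/\kappa)}$. The sample complexity lower bounds of Woodworth and Srebro (2021) need only dimension $2n$.

## 7 Conclusion

Quadratic growth can replace strong convexity for the purpose of making the loss small, but not for learning the minimum-norm solution. In the interpolation setting, the dimension-free minimax squared error for that task is of order $B^2\min\{1,\kappa/n\}$, and an accelerated minibatch method attains it with a linear speedup.

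Our results have some limitations. The hard instance has $\log\log d=O(1+(n/\kappa)^2)$, while Theorem 4 only forces $\log d=\Omega(n/\kappa)$, and we do not know the minimax rate in between. Its losses are squared distances to convex sets, not losses of a linear predictor. Finally, our lower bound concerns samples, and we make no claim about the optimality of the $T^{-2}$ term in Theorem 1.

## A Proof of Theorem 1

**Lemma 1.** *For $\mu>0$, let $G(w)=L(w)+\frac\mu2(\|w\|^2-\|w^\circ\|^2)+\mu^2B^2/\lambda$. Then*
$$G(w)\ge\tfrac12L(w)+\tfrac\mu2\|w-w^\circ\|^2 .$$

*Proof.* Every $w'\in W^*$ satisfies $\langle w^\circ,w'-w^\circ\rangle\ge0$. Taking $w'$ to be the projection of $w$ gives
$$\mu\langle w^\circ,w-w^\circ\rangle\ge-\mu B\operatorname{dist}(w,W^*)\ge-\mu B\sqrt{2L(w)/\lambda}\ge-\tfrac12L(w)-\mu^2B^2/\lambda .$$
Now use $\|w\|^2-\|w^\circ\|^2=2\langle w^\circ,w-w^\circ\rangle+\|w-w^\circ\|^2$. ∎

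*Proof of Theorem 1.* Fix a stage $k$, and let
$$a_t=\gamma t,\qquad A_t=\frac{\gamma t(t+1)}4,\qquad \eta_t=\frac{a_t^2}{A_t}=\frac{4\gamma t}{t+1}.$$
Then $A_t=A_{t-1}+a_t/2$ and $a_t(v_{t-1}-y_t)=A_{t-1}(y_t-x_{t-1})$. The choice of $N$ ensures that $\eta_t\le1/(2H)$ and $a_t\le b/(8H)$ for $t\le N$.

Condition on the history before step $t$. The vector $g_t$ is unbiased for $\nabla G(y_t)$. A non-negative $H$-smooth function satisfies $\|\nabla\ell\|^2\le2H\ell$, so by Lemma 1 the variance $V_t$ of $g_t$ is at most $2HL(y_t)/b\le4HG(y_t)/b$.

By convexity,
$$a_t\langle\nabla G(y_t),v_{t-1}-w^\circ\rangle\ge(A_{t-1}+a_t)G(y_t)-A_{t-1}G(x_{t-1})-a_tG(w^\circ).$$
The update of $v_t$ and the $2H$-smoothness of $G$ give, respectively,
$$\tfrac12\mathbb E\|v_t-w^\circ\|^2=\tfrac12\|v_{t-1}-w^\circ\|^2-a_t\langle\nabla G(y_t),v_{t-1}-w^\circ\rangle+\tfrac{a_t^2}2\big(\|\nabla G(y_t)\|^2+V_t\big),$$
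$$A_t\,\mathbb EG(x_t)\le A_tG(y_t)-\tfrac{a_t^2}2\|\nabla G(y_t)\|^2+\tfrac{a_t^2}2V_t .$$
Let $\Phi_t=A_tG(x_t)+\frac12\|v_t-w^\circ\|^2$. Combining the three displays,
$$\mathbb E\Phi_t\le\Phi_{t-1}+a_tG(w^\circ)-\tfrac{a_t}2G(y_t)+a_t^2V_t\le\Phi_{t-1}+a_t\mu^2B^2/\lambda .$$
We sum over $t$, use $\sum_ta_t=2A_N$ and $A_N\ge\gamma N^2/4$, and apply Lemma 1 once more:
$$\mathbb E\|w_k-w^\circ\|^2\le\frac{4\,\mathbb E\|w_{k-1}-w^\circ\|^2}{\mu\gamma N^2}+\frac{4\mu B^2}\lambda=\frac14\mathbb E\|w_{k-1}-w^\circ\|^2+2^{-k-1}B^2 .$$
By induction, $\mathbb E\|w_k-w^\circ\|^2\le2^{-k}B^2$.

If exactly $K$ stages are completed, then $T$ is less than the total length of the first $K+1$ stages. That length is at most $c(\sqrt{\kappa2^K}+\kappa2^K/b)$. Hence $2^{-K}\le c(\kappa/T^2+\kappa/(bT))$. ∎

## B Proof of Theorem 2

Let $\Gamma_k=\|w^\circ\|^2-\|\hat w_k\|^2$. The point $\hat w_k$ is the projection of the origin onto a convex set that contains both $w^\circ$ and $\hat w_{k+1}$. Therefore,
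$$\|\hat w_k-w^\circ\|^2\le\Gamma_k,\qquad \Gamma_k-\Gamma_{k+1}\ge\|\hat w_{k+1}-\hat w_k\|^2\ge\operatorname{dist}(\hat w_k,W_{z_{k+1}})^2.$$
Also, $\operatorname{dist}(\hat w_k,W^*)\ge\|w^\circ\|-\|\hat w_k\|\ge\Gamma_k/(2B)$. By (1) and Jensen's inequality,
$$\mathbb E\Gamma_k-\mathbb E\Gamma_{k+1}\ge\frac2H\,\mathbb EL(\hat w_k)\ge\frac{(\mathbb E\Gamma_k)^2}{4\kappa B^2}.$$
As long as $\mathbb E\Gamma_k$ is positive, its reciprocal thus increases by at least $1/(4\kappa B^2)$ per step. Since $\Gamma_0\le B^2$, the first claim follows. Summing the left inequality gives $\sum_{k\ge n}\mathbb EL(\hat w_k)\le\frac H2\mathbb E\Gamma_n\le2\kappa HB^2/n$, which proves the second. ∎

## C Proof of Theorem 3 and Corollary 1

Fix an integer $m\ge1$, and set
$$p=\frac1{2m},\qquad s=\frac{\sqrt p}2=\frac1{\sqrt{8m}},\qquad\delta=4^{-m},\qquad\rho=\frac\delta m,\qquad M=\frac{8m^2}{\delta^4}.$$

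**The secret.** A secret $\theta$ consists of one bit $\theta_S$ for each $m$-element set $S\subseteq[M]$. Let $\Theta$ be the set of secrets, and let $\beta(\theta)\in\{0,1\}$ be the parity of all the bits. For $A\subseteq[M]$, write
$$\theta[A]=(\theta_S)_{S\cap A=\emptyset}.$$
The $i$th *share* is $\theta[\{i\}]$. We write $\theta'\sim_i\theta$ if the two secrets have the same $i$th share. Equivalently, every $S$ with $\theta_S\ne\theta'_S$ contains $i$. Three facts follow.

* **(S1)** If $\theta'\sim_i\theta$ and $i\in A$, then $\theta'[A]=\theta[A]$.
* **(S2)** If $\theta'\ne\theta$, then $\theta'\sim_i\theta$ for at most $m\le M/2$ indices $i$.
* **(S3)** Any set of at most $m$ indices is contained in some $S$. Flipping $\theta_S$ preserves their shares and changes $\beta(\theta)$.

**The features.** Consider a Euclidean space with an orthonormal vector $e_{A,\sigma}$ for each $A\subseteq[M]$ and each possible value $\sigma$ of $\theta[A]$. Let $\nu$ be the law of a set that contains each index independently with probability $p$. Let $\nu'$ be uniform on the sets of size $M/2$. Define
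$$\phi(\theta)=\sum_A\sqrt{\nu(A)}\,e_{A,\theta[A]},\qquad\psi(\theta)=\sum_A\sqrt{\nu'(A)}\,e_{A,\theta[A]},$$
$$\xi_{\theta,j}=\sum_A\sqrt{\nu(A)}\,\frac{\mathbb 1[j\in A]-p}{\sqrt{p(1-p)}}\,e_{A,\theta[A]}\qquad(j\in[M]).$$
These are all unit vectors. For each $\theta$, the vectors $\xi_{\theta,1},\dots,\xi_{\theta,M}$ are orthonormal.

**Lemma 2.** *For all $\theta,\theta'\in\Theta$:*

1. *$\langle\xi_{\theta,j},\phi(\theta')\rangle\ge0$ for every $j$, and $\sum_j\langle\xi_{\theta,j},\phi(\theta')\rangle\le m$.*
2. *If $\theta'\ne\theta$ and $\theta'\sim_i\theta$, then $\langle\xi_{\theta,i},\phi(\theta')\rangle\ge s$.*
3. *If $\theta'\ne\theta$, then $\langle\psi(\theta),\psi(\theta')\rangle\le1-\delta$.*

*Proof.* Let $\mathcal U=\{A:\theta[A]=\theta'[A]\}$. A set belongs to $\mathcal U$ exactly when it meets every $S$ on which the secrets differ, so $\mathcal U$ is closed under taking supersets. Conditioning on $A\setminus\{j\}$ gives
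$$\langle\xi_{\theta,j},\phi(\theta')\rangle=\sqrt{\frac p{1-p}}\;\mathbb P_{A\sim\nu}\big(A\notin\mathcal U,\ A\cup\{j\}\in\mathcal U\big)\ge0 .$$
If $A\notin\mathcal U$, then $A$ misses some $S$ on which the secrets differ, and $A\cup\{j\}\in\mathcal U$ forces $j\in S$. At most $m$ indices qualify for each $A$. Since $p\le1/2$, this proves part 1.

For part 2, $A\cup\{i\}$ always belongs to $\mathcal U$. Fixing one $S$ on which the secrets differ, $\mathbb P(A\notin\mathcal U)\ge\mathbb P(A\cap S=\emptyset)=(1-p)^m\ge1/2$.

For part 3, a set drawn from $\nu'$ misses such an $S$ with probability $\prod_{l=0}^{m-1}\frac{M/2-l}{M-l}\ge4^{-m}$. ∎

**The solution sets.** The parameter $w=(y,x,q,u,\tau)$ has five blocks:

* $y\in\mathbb R^\Theta$;
* $x$, in the span of all the $e_{A,\sigma}$;
* $q$, in a separate copy of the span of the $e_{A,\sigma}$ with $|A|=M/2$;
* $u=(u_\theta)_{\theta\in\Theta}$, with each $u_\theta\in\mathbb R^M$;
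* $\tau\in\mathbb R$.

Let
$$X=\Big\{(y,x):\ y\ge0,\ \ \sum_\theta y_\theta\le1,\ \ x=\sum_\theta y_\theta\,\phi(\theta)\Big\}.$$
Define the affine maps
$$a_\theta(w)=\big(u_{\theta,j}+\langle\xi_{\theta,j},x\rangle\big)_{j\in[M]},\qquad f_\theta(w)=1-\tau-s\,\beta(\theta)\,y_\theta .$$
The map $a_\theta$ is $\sqrt2$-Lipschitz, and $f_\theta$ is $1.1$-Lipschitz. Let $C_\theta$ be the polyhedron defined by
$$(y,x)\in X,\qquad q=\psi(\theta),\qquad u_{\theta'}=0\ \text{ for all }\theta'\ne\theta, \tag{3}$$
$$a_\theta(w)\ge0,\qquad f_\theta(w)+\rho\sum_ja_{\theta,j}(w)\le0. \tag{4}$$
Finally, let
$$W_{\theta,i}=\overline{\operatorname{conv}}\bigcup_{\theta'\sim_i\theta}C_{\theta'} .$$
This set contains $C_\theta$, and it depends only on $i$ and the $i$th share of $\theta$.

**Lemma 3.** *If $\beta(\theta)=0$, the minimum-norm point of $C_\theta$ has $y=0$ and squared norm $2$. If $\beta(\theta)=1$, it has $\|y\|=s/(2+s^2)$ and squared norm $2-s^2/(2+s^2)$.*

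*Proof.* Let $w\in C_\theta$ and $\alpha=y_\theta\in[0,1]$. Then $\|q\|=1$, $\|y\|\ge\alpha$, and $\|x\|\ge\langle\phi(\theta),x\rangle\ge\alpha$. By (4), $\tau\ge1-s\beta(\theta)\alpha>0$. Hence
$$\|w\|^2\ge1+2\alpha^2+(1-s\beta(\theta)\alpha)^2 .$$
Equality holds at $(\alpha e_\theta,\ \alpha\phi(\theta),\ \psi(\theta),\ 0,\ 1-s\beta(\theta)\alpha)$. This point is in $C_\theta$ because $\langle\xi_{\theta,j},\phi(\theta)\rangle=0$ for every $j$. It remains to minimize over $\alpha$. ∎

The next lemma establishes quadratic growth.

**Lemma 4.** *For every $\theta$ and every $w$,*
$$\operatorname{dist}(w,C_\theta)\le41\,r(w),\qquad\text{where }\ r(w)=\Big(\frac1M\sum_{i=1}^M\operatorname{dist}(w,W_{\theta,i})^2\Big)^{1/2}.$$

*Proof.* Fix $\theta$ and abbreviate $a=a_\theta$, $f=f_\theta$, and $W_i=W_{\theta,i}$. The function $r$ is $1$-Lipschitz. We move $w$ into $C_\theta$ in three steps.

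*Step 1: the constraints (3).* Obtain $w_1$ from $w$ by projecting $(y,x)$ onto $X$, setting $q=\psi(\theta)$, and setting $u_{\theta'}=0$ for all $\theta'\ne\theta$. Write $q_A$ for the coordinates of $q$ belonging to $A$. By (3) and (S1),
$$\operatorname{dist}(w,W_i)^2\ge\operatorname{dist}((y,x),X)^2+\sum_{A\ni i}\|q_A-\psi(\theta)_A\|^2+\sum_{\theta'\not\sim_i\theta}\|u_{\theta'}\|^2 .$$
Each $A$ here contains half of the indices. By (S2), each $\theta'\ne\theta$ appears in the last sum for at least half of the indices. Averaging over $i$ gives $\|w-w_1\|\le\sqrt2\,r(w)$.

*Step 2: the constraint $a\ge0$.* This constraint holds on $C_\theta$ by definition. It holds on every other $C_{\theta'}$ by Lemma 2, because $u_\theta=0$ there. It therefore holds on every $W_i$, so the negative part of $a(w_1)$ has norm at most $\sqrt2\,r(w_1)$.

Increase $u_\theta$ by this negative part to obtain $w_2$. Then $w_2$ satisfies (3) and $a(w_2)\ge0$. Moreover,
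$$\|w-w_2\|\le(2+2\sqrt2)\,r(w)\le5r(w),\qquad r(w_2)\le(1+\sqrt2)^2r(w)\le6r(w). \tag{5}$$

*Step 3: the last constraint.* Consider the cone
$$K=\Big\{(f',a')\in\mathbb R\times\mathbb R^M:\ f'+\rho\sum_j(a'_j)_+\le0\Big\}.$$
Its polar consists of the non-negative multiples of the vectors $(1,\pi)$ with $\pi\in[0,\rho]^M$. The point of $K$ nearest to $(f(w_2),a(w_2))$ has $a'\ge0$, since otherwise taking the positive part of $a'$ would bring it closer. Changing only $\tau$ and $u_\theta$ moves $(f,a)$ isometrically and preserves (3). Consequently,
$$\operatorname{dist}(w_2,C_\theta)\le\operatorname{dist}\big((f(w_2),a(w_2)),K\big)=\max_{\pi\in[0,\rho]^M}\frac{\big(f(w_2)+\langle\pi,a(w_2)\rangle\big)_+}{\sqrt{1+\|\pi\|^2}} . \tag{6}$$

To bound this, let $h(w)=1-\langle\psi(\theta),q\rangle$. This function is affine and $1$-Lipschitz, and it vanishes on $C_\theta$ and at $w_2$. We claim that for every $i$ and every $\pi\in[0,\rho]^M$, both of the following hold on $W_i$:
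$$f+\langle\pi,a\rangle-2h/\delta\le0, \tag{7}$$
$$f+\langle\pi,a\rangle-a_i-h\le0. \tag{8}$$
Since they are affine, it suffices to check them on each $C_{\theta'}$ with $\theta'\sim_i\theta$. For $\theta'=\theta$, they follow from (4). For $\theta'\ne\theta$, we have $u_\theta=0$ on $C_{\theta'}$. Lemma 2 and the constraints of $C_{\theta'}$ then give
$$\langle\pi,a\rangle\le\rho m=\delta\le h,\qquad f\le1-\tau\le s\,y_{\theta'}\le\min\{1,a_i\}.$$
These imply (7) and (8).

Now fix $\pi\in[0,\rho]^M$. An affine function that is non-positive on $W_i$ is bounded at $w_2$ by its Lipschitz constant times $\operatorname{dist}(w_2,W_i)$. We use this in two cases.

*Case $\|\pi\|\ge1/\delta$.* The left side of (7) has Lipschitz constant at most $1.1+\sqrt2\|\pi\|+2/\delta\le5\|\pi\|$. Averaging over $i$,
$$f(w_2)+\langle\pi,a(w_2)\rangle\le5\|\pi\|\,r(w_2).$$

*Case $\|\pi\|<1/\delta$.* Let $J=\{j:\pi_j\le\rho/2\}$. At most $4/(\rho\delta)^2=M/2$ indices lie outside $J$. Hence $1/|J|\le2/M\le\rho/2$, and $\pi'=\pi+\mathbb 1_J/|J|$ still belongs to $[0,\rho]^M$.

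Apply (8) with $\pi'$ and $i\in J$. Since $\|\pi'-e_i\|\le\|\pi\|+1$, its left side has Lipschitz constant at most
$$1.1+\sqrt2\,(\|\pi\|+1)+1\le4\sqrt{1+\|\pi\|^2}.$$
The average of $\pi'-e_i$ over $i\in J$ is exactly $\pi$. Averaging over $J$ and using $|J|\ge M/2$ therefore gives
$$f(w_2)+\langle\pi,a(w_2)\rangle\le4\sqrt{1+\|\pi\|^2}\cdot\frac1{|J|}\sum_{i\in J}\operatorname{dist}(w_2,W_i)\le4\sqrt2\,\sqrt{1+\|\pi\|^2}\;r(w_2).$$

In both cases, the ratio in (6) is at most $6r(w_2)$. Together with (5), this gives $\operatorname{dist}(w,C_\theta)\le5r(w)+36r(w)$. ∎

*Proof of Theorem 3.* Dilating all the sets preserves Lemma 4 and scales squared distances equally, so it suffices to treat $B=\sqrt2$. Let $\eta=41^2/\kappa\le1$ and $m=\lceil2\eta n\rceil$.

Define $\mathcal D_\theta$ as follows. With probability $1-\eta$, the sample is a blank symbol whose loss is identically zero. Otherwise, the sample is $z=(i,\theta[\{i\}])$ for a uniformly random $i\in[M]$, and
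$$\ell(w;z)=\frac H2\operatorname{dist}(w,W_{\theta,i})^2 .$$
This is a function of $w$ and $z$ alone, and it satisfies Assumption 1. The expected loss vanishes on $C_\theta$, and by Lemma 4,
$$L(w)=\frac{\eta H}2\,r(w)^2\ge\frac\lambda2\operatorname{dist}(w,C_\theta)^2 .$$
Thus $W^*=C_\theta$, and Lemma 3 completes the verification of Assumption 2.

Draw $\theta$ uniformly from $\Theta$. Let $E$ be the event that at most $m$ samples are not blank. By Markov's inequality, $\mathbb P(E)\ge1/2$. By (S3), conditionally on any data in $E$, the bit $\beta(\theta)$ is uniform.

By Lemma 3, both $\|w^\circ\|^2$ and the norm of the $y$-block of $w^\circ$ are determined by $\beta(\theta)$. Their two possible values differ by at least $s^2/3$ and $s/3$, respectively. The error in the norm of the $y$-block is at most $\|\hat w-w^\circ\|$. On average over $\theta$, we conclude that
$$\mathbb E\|\hat w-w^\circ\|^2\ge\frac12\Big(\frac s6\Big)^2,\qquad\mathbb E\big|\hat R-\|w^\circ\|^2\big|\ge\frac12\cdot\frac{s^2}6 .$$
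Each inequality therefore holds for some fixed $\theta$. Finally, $s^2=1/(8m)\ge c\min\{1,\kappa/n\}$. ∎

*Proof of Corollary 1.* Use the same construction with any $\theta$ such that $\beta(\theta)=0$. On $E$, (S3) provides a secret $\theta'$ with $\beta(\theta')=1$ and the same observed shares. All of $C_{\theta'}$ then interpolates the sample, so $\|\hat w_n\|^2\le2-s^2/3$.

Every point of $W^*$ has norm at least $\sqrt2$, and hence $\operatorname{dist}(\hat w_n,W^*)\ge s^2/9$ on $E$. After rescaling, quadratic growth gives $\mathbb EL(\hat w_n)\ge c\lambda B^2\kappa^2/n^2=c\,\kappa HB^2/n^2$. ∎

## D Proof of Theorem 4

Let $N$ and $N_z$ be the normal cones at $w^\circ$ of $W^*$ and $W_z$. Then $N_z\subseteq N$ almost surely, and $-w^\circ\in N$. For a closed convex cone $F$, let $\Pi_F$ denote the projection onto $F$, and recall that
$$\|\Pi_Fu\|=\max\{\langle v,u\rangle:v\in F,\ \|v\|\le1\}. \tag{9}$$

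**Lemma 5.** *For every face $F$ of $N$ and every $u\in\mathbb R^d$,*
$$\mathbb E\|\Pi_{N_z\cap F}\,u\|^2\ge\frac1\kappa\|\Pi_Fu\|^2 .$$

*Proof.* As $\epsilon\downarrow0$, the ratio $\operatorname{dist}(w^\circ+\epsilon u,W_z)/\epsilon$ is at most $\|u\|$ and converges to the distance from $u$ to the tangent cone, which is $\|\Pi_{N_z}u\|$. The same holds for $W^*$ and $N$. Bounded convergence in (1) proves the claim for $F=N$.

Suppose the claim holds for $F$, and let $h$ satisfy $\langle h,v\rangle\le0$ for all $v\in F$. Apply the claim to $u+th$ and let $t\to\infty$. By (9) and compactness, the projection norms are at most $\|u\|$ and decrease to $\|\Pi_{N_z\cap F\cap h^\perp}u\|$ and $\|\Pi_{F\cap h^\perp}u\|$. So the claim holds for $F\cap h^\perp$.

Every proper face is contained in an exposed face of smaller dimension. Hence every face of $N$ is reached after finitely many such steps. ∎

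*Proof of Theorem 4.* Let $\hat N$ be the closure of $N_{z_1}+\dots+N_{z_n}$. If $-w^\circ\in\hat N$, then $\langle w^\circ,w-w^\circ\rangle\ge0$ on $\bigcap_iW_{z_i}$, and so $\hat w_n=w^\circ$.

Let $V=N\cap(-N)$ and $k=\dim V$. We have $N=V+(N\cap V^\perp)$, where the second cone is closed and pointed. By the theorems of Minkowski and Carathéodory, $-w^\circ$ is the sum of an element of $V$ and a non-negative combination of at most $d-k$ unit vectors $e_j$ that span extreme rays of $N\cap V^\perp$. These vectors do not depend on the sample. We show that $\hat N$ is likely to contain both $V$ and all the $e_j$.

**The subspace.** Define
$$K_i=\{u\in V:\langle u,v\rangle\le0\text{ for all }v\in N_{z_l}\cap V,\ l\le i\},\qquad K_0=V .$$
Let $g$ be an independent standard Gaussian vector in $V$, and let $u_i=\Pi_{K_i}g$. Since $u_i\in K_{i-1}$,
$$\|g-u_i\|^2\ge\|g-u_{i-1}\|^2+\|u_i-u_{i-1}\|^2.$$
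Also, $\|u_i\|^2=\|g\|^2-\|g-u_i\|^2$, and (9) gives $\|u_{i-1}-u_i\|\ge\|\Pi_{N_{z_i}\cap V}\,u_{i-1}\|$. Therefore,
$$\|u_i\|^2\le\|u_{i-1}\|^2-\|\Pi_{N_{z_i}\cap V}\,u_{i-1}\|^2 .$$
The subspace $V$ is a face of $N$, so Lemma 5 yields $\mathbb E\|u_n\|^2\le k(1-1/\kappa)^n$.

If $K_n$ contains a unit vector $e$, then $\mathbb E_g\|u_n\|^2\ge\mathbb E_g\langle g,e\rangle_+^2=1/2$. Thus
$$\mathbb P(K_n\ne\{0\})\le2k(1-1/\kappa)^n .$$
When $K_n=\{0\}$, the bipolar theorem in $V$ gives $V\subseteq\hat N$.

**The extreme rays.** The cone $F_j=V+\mathbb R_+e_j$ is a face of $N$. The quantity $\|\Pi_{N_z\cap F_j}e_j\|$ is at most $1$, and it is zero when $N_z\cap F_j\subseteq V$. By Lemma 5, with probability at least $1/\kappa$ the cone $N_z$ contains a vector $v+te_j$ with $v\in V$ and $t>0$. The probability that no sample supplies such a vector is at most $(1-1/\kappa)^n$. If one does, and $V\subseteq\hat N$, then $e_j\in\hat N$.

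A union bound now gives
$$\mathbb P(\hat w_n\ne w^\circ)\le\big(2k+(d-k)\big)(1-1/\kappa)^n\le2d\,(1-1/\kappa)^n .$$

**The converse.** Draw $w^\circ$ uniformly from the cube $[-B/\sqrt d,B/\sqrt d]^d$. A sample consists of a set $J$ containing each coordinate independently with probability $1/\kappa$, together with the values $(w^\circ_j)_{j\in J}$. Its loss is $\frac H2\sum_{j\in J}(w_j-w^\circ_j)^2$. Then $L(w)=\frac\lambda2\|w-w^\circ\|^2$, and both assumptions hold.

With probability $1-(1-(1-1/\kappa)^n)^d$, some coordinate is never observed. Its conditional distribution is then continuous, so any learning rule misses it almost surely. The stated bound therefore holds on average over $w^\circ$, and hence for some fixed $w^\circ$. ∎
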